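# The Cost of Silent Departures in Stochastic Multi-User Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoordinated spectrum access is studied in a stochastic multi-user bandit with non-zero rewards on collisions, when users enter and leave without notice. It is shown that, with $\kappa$ changes in $T$ time slots, the optimal regret of a given instance is $\kappa^{1-\alpha}T^{\alpha}$ up to a logarithmic factor. Here $\alpha=1/(d+1)$, and $d\in\{1,2,\dots,\infty\}$ is computed from the optimal assignments of the instance. For identical users only $d=1$ and $d=\infty$ occur. If the optimal assignments share a channel, as they do when users outnumber channels and all are served, the regret is $O(\kappa\log(T/\kappa))$, and this order is tight. For non-identical users, every exponent $1/2,1/3,1/4,\dots$ occurs. The policy needs no user IDs, no collision sensing and no broadcast of the number of users.

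## I. Introduction

Users of a shared spectrum come and go, and a user who has left cannot report the fact. The others may then hold on to an allocation that is no longer optimal. We consider the multi-user multi-armed bandit model of Bande, Magesh and Veeravalli [1], in which the reward on a channel decreases with the number of users on it. We ask how much regret a silent departure causes, and how the answer depends on the mean rewards.

A changing population has mostly been studied with zero rewards on collisions; see the survey [2]. Periodic restarts give regret $\tilde O(\sqrt{\kappa T})$ for $\kappa$ changes [3]. Logarithmic regret is achievable when users only enter [4]. It is also reported in [5] for a different model, in which users can sense channels and changes are confined to exploitation phases. For arbitrary arrivals and departures, [6] obtains $O(\sqrt{T\log T})$ per user. That work needs no common clock or known gap, but it uses collision sensing and at least twice as many channels as active users. With non-zero rewards on collisions, [7] treats a fixed population of non-identical users. For a changing population of identical users, [1] obtains $O(\sqrt T\log T+\kappa\sqrt T)$, with IDs and the number of users supplied by a broadcast.

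These square-root bounds come from giving up reward in order to look for changes. On a shared channel this can be avoided, because a user's reward rises when its partner leaves. Identical users can also trade places without loss, so every user can take a turn as a partner. Rotation among channels was introduced in [1] for fairness. We show that it also provides free monitoring.

Our policy attains regret $O((\kappa+1)\log T)$ in the model of [1] whenever the users outnumber the channels and the optimum serves them all. It knows neither $\kappa$ nor $T$, and it is told nothing about the changes. More generally, it attains the optimal exponent of $T$ on every instance of the model in Section II. Our lower bounds hold even for users who know all the means. They show that a lightly loaded system has regret $\Omega(\sqrt{\kappa T})$, and that logarithmic regret can require perpetual rotation.

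Several ingredients are adapted from earlier work. Labels are acquired by musical chairs [3], and estimates are exchanged by signalling on the channels, as in [4], [5]. The repeated roll calls follow the clean-round idea from crash-tolerant consensus [8]. The proof of Theorem 2 is a multi-scale version of the window argument in [9]. Theorem 3 rests on the trade-off between detection delay and false alarms [10].

## II. System Model and Notation

There are $M\ge2$ channels and a finite pool of users. Let $U_t$ be the set of users active in slot $t$. A set of users is *admissible* if its size is between $K_0\ge1$ and $K$, and every $U_t$ is admissible. The setting of [1] corresponds to $K_0=1$ and $K=MN$, with $N$ as in (A1) below. The schedule $(U_t)$ is arbitrary and fixed in advance. A *change* is a slot with $U_t\ne U_{t-1}$, and there are at most $\kappa$ changes up to time $T$. No user knows when it will leave.

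In each slot, every active user chooses a channel and observes only its own reward, which lies in $[0,1]$. The *load* of a channel is the number of users on it. Given the past and the current choices, user $j$ has mean reward $\mu_j(m,n)$ on channel $m$ at load $n$. The users are *identical*, as in [1], if $\mu_j=\mu$ for all $j$.

An *assignment* of a set $V$ is a map $a:V\to[M]$. Let $\mu_j(a)$ be the mean of user $j$ when exactly the users in $V$ are active and play $a$. Put $J(a)=\sum_{j\in V}\mu_j(a)$ and $J^*(V)=\max_aJ(a)$. For $S\subseteq V$, the restriction $a|_S$ is the assignment of $S$ that remains when the other users leave. If $a_t$ is played in slot $t$, the regret is
$$R(T)=\sum_{t=1}^T\big(J^*(U_t)-J(a_t)\big).$$

We assume the following, for some $N\ge1$ and $\delta,\Delta>0$.

- **(A1)** $\mu_j(m,n)=0$ for $n>N$, and $\mu_j(m,n)-\mu_j(m,n+1)\ge\delta$ for $n\le N$.
- **(A2)** Every suboptimal assignment $a$ of an admissible set $V$ has $J(a)\le J^*(V)-\Delta$.
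- **(A3)** Either the users are identical, or no optimal assignment of an admissible set has a load above $N$.

The users know $M,N,K_0,K,\delta,\Delta$ and the slot number, and they have private randomness. A common clock and a known gap are also assumed in [1], where the gap is normalized differently. A known $\delta$ is an additional assumption. We do not impose the holding-time limit of [1].

We now define the quantity that governs the regret. Fix an admissible $V$ and a set $A$ of its assignments. Two distinct users are *linked by $A$* if some $a\in A$ puts them on the same channel, with load at most $N+1$. By (A1), each of them would notice the absence of the other under $a$. An admissible $S\subsetneq V$ is *hidden from $A$* if no user in $S$ is linked by $A$ to a user in $V\setminus S$.

Let $A_1$ be the set of optimal assignments of $V$, and let
$$A_{l+1}=\{a\in A_l:\ a|_S\text{ is optimal for every }S\text{ hidden from }A_l\}.\tag{1}$$
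Each step discards the assignments that an unnoticed departure could make suboptimal. This may remove links, and so hide further departures. Put $A_\infty=\bigcap_lA_l$. The *depth* of $V$, the depth of the instance, and its exponent are
$$d(V)=\sup\{l:A_l\neq\emptyset\},\qquad d=\min_{V\text{ admissible}}d(V),\qquad \alpha=\frac1{d+1},$$
with $\alpha=0$ when $d=\infty$. A set of size $K_0$ has infinite depth.

**Lemma 1.** Let the users be identical, let $V$ be admissible with $|V|=k>K_0$, and let $\mu^*=\max_m\mu(m,1)$. If some optimal assignment of $V$ has a load in $[2,N+1]$, or if $J^*(V)=k\mu^*$, then $d(V)=\infty$. Otherwise $d(V)=1$, and every optimal assignment has two properties: no single departure changes the mean of another user, and some single departure leaves a suboptimal assignment.

*Proof.* In the first case, permuting the users shows that $A_1$ links every pair, so $A_2=A_1$. In the second case, every user has the largest possible mean $\mu^*$ under an optimal assignment, and keeps it after any departures. Again $A_2=A_1$.

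Otherwise, under each optimal $a$, every occupied channel has load $1$ or at least $N+2$. Hence each set $V\setminus\{j\}$ is hidden from $A_1$. The departure of $j$ changes no other mean, and leaves the value $J^*(V)-\mu_j(a)$.

If all $k$ of these restrictions were optimal, every $\mu_j(a)$ would equal $J^*(V)/k$, which lies in $(0,\mu^*)$. All users would then be alone, and a channel with $\mu(m,1)=\mu^*$ would be empty. Moving a user there would improve $a$, a contradiction. Thus $A_2=\emptyset$. ∎

## III. Policy for Users Who Enter and Leave Silently

The policy (Algorithm 1) runs in super-epochs. For a super-epoch of length $H$, put
$$\epsilon=\min\Big\{\frac\delta4,\frac{\Delta}{5K}\Big\},\qquad B=\Big\lceil\frac{2\log(2KH^2)}{\epsilon^2}\Big\rceil .$$
A *block* consists of $B$ consecutive slots. We write $m^+$ for the channel that follows $m$ cyclically.

A user is *settled* if it holds a plan, and *unsettled* otherwise. A user who enters or re-enters is unsettled and has no memory. A *plan* for a set $V$ consists of ranks $1,\dots,|V|$ for its members, a table $\hat\mu$ of their estimated means, and the time at which it was made. Each holder knows its own rank, and we identify the members of $V$ with their ranks.

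A holder treats an assignment of an admissible $S\subseteq V$ as optimal if its estimated value is within $\Delta/2$ of the largest estimated value for $S$. It computes the sets (1) and the depth $D=d(V)$. It then selects the following, breaking ties lexicographically.

- The *level* of a pair $(i,j)$ of distinct ranks is the largest $l\le\infty$ for which $A_l$ links them. The assignment $a^{ij}\in A_l$ is one that links them. If $A_1$ does not link them, the level is $0$, and $a^{ij}$ puts $i,j$ on channel 1 and everyone else on channel 2.
- For each rank $j$, the assignment $a^j\in A_D$ gives $j$ a load of at most $N$. The *default* assignment is $a^1$.

Assumption (A3) ensures that $a^j$ exists. For identical users, this is because $A_D$ is closed under permutations and an optimal assignment gives someone a positive mean.

Pairs of low level are tested rarely. If $D=\infty$, the pairs of level $\infty$ are *due* in every epoch, and no other pair is ever due. If $D<\infty$, the epochs after the plan is made are grouped into stages $\rho=1,2,4,\dots$. Stage $\rho$ has $\rho^{D+1}$ epochs, numbered from $0$. For $0\le l\le D$, an *$l$-epoch* is one whose number is divisible by $\rho^{D-l}$, and pairs of level $l$ are due in the $l$-epochs. Thus every epoch is a $D$-epoch, and an $l$-epoch with $l<D$ is also an $(l+1)$-epoch.

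When user $i$ *checks* a block in which the plan prescribes $a$, it compares its average reward with $\hat\mu_i(a)$. If they differ by more than $\delta/2$, the check fails, and $i$ discards the plan at the end of the current phase.

**Algorithm 1**

> For $s=1,2,\dots$, run a super-epoch of length $H=2^{2^s}$. All users begin it unsettled. Repeat epochs with the following three phases until it ends.
>
> **Test phase.** Use one block for each $(i,j,m)\in[K]^2\times[M]$. Unsettled users choose $m^+$. If $(i,j)$ is due and $a^{ij}$ puts the pair on $m$, settled users play $a^{ij}$ and user $i$ checks. Otherwise they play the default.
>
> **Alarm phase.** The users who are unsettled in its first slot are the *callers* of this epoch. For each $j\in[K]$ use $M+1$ blocks, in which unsettled users choose channels $1,2,\dots,M,1$ in turn. Settled users play $a^j$, and user $j$ checks each block. If $j>|V|$, they play the default.
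>
> **Estimation phase.** Settled users play the default. Unsettled users run Algorithm 2.

**Algorithm 2: Estimation phase**

> A user with no other instruction chooses channel 2, or channel $m^+$ in Step 4.
>
> 1. *Calibration.* Use $B$ groups of $\lceil8K/\delta\rceil$ slots. Each caller $j$ chooses channel 1 in one uniformly random slot of each group, and averages these rewards to get $\theta_j$. In a later block on channel 1, it *hears company* if its average is at most $\theta_j-\delta/2$.
> 2. *Labels.* Use $\lceil\log_2(2K)\rceil$ rounds of $2K$ blocks. In each round, a labelled user chooses channel 1 in the block numbered by its label. An unlabelled caller chooses channel 1 in a uniformly random block, and takes that block's number as its label if it hears no company.
> 3. *Two roll calls.* A roll call has one block for each pair of possible labels, in which their holders choose channel 1. A user's *list* consists of its own label and the labels with which it heard company. A user whose two lists differ gives up its label.
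> 4. *Measurement.* Each labelled user ranks the $k$ labels on its list. Use one block for each $(i,m,n)\in[K]\times[M]\times[N]$. If $i,n\le k$, ranks $i,\dots,i+n-1$ (mod $k$) choose $m$. Rank $i$ rounds its average to the nearest multiple of $\epsilon$ to get $\hat\mu_i(m,n)$. For $n>N$, set $\hat\mu_i(m,n)=0$.
> 5. *Exchange.* Each rank sends its estimates to each other rank, using one block per bit. The receiver chooses channel 1, and the sender joins it to send a 1.
> 6. *Veto.* Use one block for each possible label. Its holder and all unlabelled users choose channel 1.
> 7. *Third roll call.* After this roll call, a labelled user adopts the plan if it heard no company in Step 6, its third list equals its first, and the list has at least $K_0$ entries.

Time is reserved for $K$ ranks in every step. All epochs therefore have the same length
$$F=O\big((K^2MN\log(1/\epsilon)+K/\delta)\,B\big),\tag{2}$$
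and an entering user can find its place from the slot number. A user whose data do not define a valid plan remains unsettled.

## IV. Analysis

We first consider one super-epoch. Let $\mathcal G$ be the event that every average of $B$ rewards formed by a user is within $\epsilon/2$ of the average of their conditional means. In Step 1, each mean is conditioned on the history before its group of slots.

**Lemma 2.** $\mathbb P(\mathcal G)\ge1-1/H$.

*Proof.* By the Azuma–Hoeffding inequality [11], an average of $B$ adapted variables in $[0,1]$ differs from the average of their conditional means by more than $x$ with probability at most $2e^{-2Bx^2}$. For $x=\epsilon/2$ this is at most $1/(KH^2)$. There are at most $KH$ averages to consider. ∎

The next lemma shows that no pattern of arrivals and departures can produce a wrong plan or disguise an absence.

**Lemma 3.** On $\mathcal G$, the following hold in every epoch.

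(a) All settled users hold the same plan and have distinct ranks. The plan's set $V$ is admissible, its estimates have error at most $\epsilon$, and the computed sets $A_l$ are the true ones.

(b) If $(i,j)$ is due and $j$ does not hold the plan at the start of the epoch, then $i$ does not hold it after the test phase.

(c) If some caller stays active throughout the alarm phase, then nobody is settled at the end of that phase.

*Proof.* Statement (a) is vacuous in the first epoch. We assume it at the start of an epoch, prove (b) and (c), and then prove (a) for the next epoch.

A check passes if the load is as planned throughout the block, since the discrepancy is at most $3\epsilon/2<\delta/2$. It fails if the mean is at least $\delta$ above the planned mean throughout the block, or at least $\delta$ below it throughout.

For (b), consider the block in which $i$ checks $a^{ij}$ on channel $m$, with planned load $n\le N+1$. No unsettled user is on $m$, and $j$ is missing from it. The load is thus at most $n-1$ throughout. By (A1), the check fails unless $i$ itself leaves.

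For (c), let $j$ be settled and active throughout the phase. Let $m$ be its channel under $a^j$, with planned load $n\le N$. Among the blocks that $j$ checks, take the first in which unsettled users choose $m$. If all $n$ planned users are on $m$ as holders throughout this block, the caller raises the load to at least $n+1$, and the check fails. Otherwise one of these holders is missing from then on. In the next block the unsettled users are elsewhere, so the load is at most $n-1$ throughout, and that check fails.

Now suppose that some user $j$ adopts a new plan. It is a caller, so by (c) the old plan has no holders during the estimation phase. All active users therefore follow Algorithm 2.

In Step 1, a caller shares its slot with probability at most $\delta/8$. Hence every caller $i$ who completes this step has
$$\mu_i(1,1)-\delta/4\le\theta_i\le\mu_i(1,1)+\delta/8 .$$
It follows that $i$ hears no company if it is alone throughout a block, and hears company if it is accompanied throughout.

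Users still active after Step 2 have distinct labels. Indeed, if two shared a label, both were on channel 1 throughout the block in which the later one took it.

Let $V$ be the set of labelled users who stay active to the end of the first roll call, and identify them with their labels. The first list of each member contains $V$. Its second list, if completed, is contained in $V$. So every user who keeps its label has list exactly $V$.

The third list of $j$ is also $V$. Every member of $V$ was therefore still active and labelled at some time in Step 7, and all of them completed Steps 4 and 5 with the same list. The loads in Step 4 were as intended, and all bits in Step 5 were received correctly. Thus all adopters have the same table, with error at most $\epsilon$ after rounding. Also $K_0\le|V|\le K$.

Finally, every estimated value of an assignment has error at most $K\epsilon\le\Delta/5$. Optimal assignments come within $2\Delta/5$ of the largest estimate, while by (A2) the others fall short of it by at least $3\Delta/5$. So the computed sets are correct. ∎

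Call an epoch *quiet* if it has full length and contains no change. Call it *settled* if all active users are settled at its start, and *unsettled* otherwise. A *run* is a maximal sequence of consecutive quiet epochs.

**Lemma 4.** On $\mathcal G$, at most one plan is made during a run. The number $Z$ of unsettled epochs in the run satisfies $\mathbb E[Z\mathbf 1_{\mathcal G}]\le3$.

*Proof.* Work on $\mathcal G$, and consider a quiet epoch that has a caller. By Lemma 3(c), all users run Algorithm 2. If they all obtain labels, they all adopt a plan for the active set. Every later check in the run then passes, so the remaining epochs are settled and produce no plan. If someone has no label, the veto stops everyone from adopting a plan, and all users are callers in the next epoch of the run.

In each round of Step 2, an unlabelled caller picks a block used by another caller with conditional probability at most $1/2$. The probability that some caller does so in every round is thus at most $K\cdot\frac1{2K}=\frac12$, given any history before the epoch.

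Every unsettled quiet epoch has a caller. On $\mathcal G$, the event $Z\ge k+2$ therefore requires this labelling failure in each of the $k$ epochs after the first unsettled one. Hence $\mathbb E[Z\mathbf 1_{\mathcal G}]\le1+\sum_{k\ge0}2^{-k}=3$. ∎

**Lemma 5.** Suppose that a plan of depth $D$ is held at the start of $u\ge1$ full-length epochs. On $\mathcal G$, at most $2(K+1)u^{1/(D+1)}$ of these are quiet, settled, and have positive regret.

*Proof.* First let $D<\infty$, and let $\bar\rho$ be the last stage reached in these epochs. Either $\bar\rho=1$ or $(\bar\rho/2)^{D+1}\le u$, so $\bar\rho\le2u^{1/(D+1)}$.

In a quiet settled epoch in which all of $V$ holds the plan, every check passes, and only tests of level $0$ can cause regret. Stage $\rho$ contains $\rho$ of the $0$-epochs, so there are fewer than $2\bar\rho$ in total.

The set of holders can only shrink, so at most $K-1$ sets $S\subsetneq V$ occur as the active set of a quiet settled epoch. Fix one such $S$. The epochs at whose start the holders are exactly $S$ are consecutive. Remove the last of them, and call the remaining sequence $I$. Throughout $I$, every member of $S$ stays active and follows the plan.

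Let $l$ be the highest level of a pair $(i,j)$ with $i\in S$ and $j\in V\setminus S$. By Lemma 3(b), $I$ contains no $l$-epoch. If $l=D$, then $I$ is empty.

If $l<D$, then $S$ is hidden from $A_{l+1}$. By (1), $a|_S$ is optimal for every $a\in A_{l+2}$. An epoch that is not an $(l+1)$-epoch prescribes only assignments in $A_{l+2}$. Hence a quiet settled epoch of $I$ has zero regret unless it is an $(l+1)$-epoch. Every stage begins with an $l$-epoch, so $I$ lies within one stage. As it contains no $l$-epoch, it contains at most $\bar\rho-1$ of the $(l+1)$-epochs.

Including the removed epoch, each $S$ contributes at most $\bar\rho$ epochs. The total is at most $(K+1)\bar\rho$.

If $D=\infty$, the plan prescribes only assignments in $A_\infty$, so quiet settled epochs have no regret while all of $V$ holds it. For $S\subsetneq V$, either $l=\infty$ and $I$ is empty, or $A_\infty\subseteq A_{l+2}$ and the quiet settled epochs of $I$ have zero regret. Each $S$ thus contributes at most one epoch. ∎

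These lemmas combine into the regret bound.

**Theorem 1.** There is a constant $C$, polynomial in $K,M,N,1/\delta$ and $1/\Delta$, such that for all $T\ge2$ and every schedule with at most $\kappa$ changes, Algorithm 1 satisfies
$$\mathbb E[R(T)]\le C\big((\kappa+1)\log T\big)^{1-\alpha}\,T^{\alpha}.\tag{3}$$
If $1\le\kappa\le T/2$ and every super-epoch is instead given length $\lceil T/\kappa\rceil$, then
$$\mathbb E[R(T)]\le C\big(\kappa\log(T/\kappa)\big)^{1-\alpha}\,T^{\alpha}.\tag{4}$$
In both bounds, $d$ may be replaced by the least depth of an admissible set that contains some $U_t$.

*Proof.* Consider a super-epoch of which $h\le H$ slots are played, with $\kappa'$ changes. A slot costs at most $K$, so the complement of $\mathcal G$ contributes at most $K$ in expectation.

There are at most $\kappa'+1$ epochs that are not quiet, and at most $\kappa'+1$ runs. By Lemma 4, the epochs that are not quiet or not settled contribute at most $4KF(\kappa'+1)$ in expectation on $\mathcal G$.

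By Lemma 4 again, at most $2\kappa'+1$ plans are made on $\mathcal G$. By Lemma 3(a), their lifetimes $u$ sum to at most $h/F$. A plan held in a settled epoch is for a set containing the active set, so its depth is at least $d$, under either definition of $d$. By Lemma 5 and concavity, the quiet settled epochs contribute at most
$$KF\cdot2(K+1)(2\kappa'+1)^{1-\alpha}(h/F)^\alpha .$$

Put $X=(\kappa'+1)F$. If $X\le h$, the three contributions sum to at most $13K^2X^{1-\alpha}h^\alpha$. If $X>h$, the same bound follows from the trivial bound $Kh$. Summing over super-epochs with Hölder's inequality gives
$$\mathbb E[R(T)]\le13K^2\Big(\sum_s(\kappa_s+1)F_s\Big)^{1-\alpha}T^\alpha,$$
where $\kappa_s$ and $F_s$ refer to super-epoch $s$.

By (2), $F_s=O(\log H_s)$. For $H_s=2^{2^s}$ these logarithms double at each step, and the last super-epoch has $H_s\le T^2$. The sum is then $O((\kappa+1)\log T)$, which proves (3). For $H_s=\lceil T/\kappa\rceil$ there are at most $\kappa$ super-epochs, and the sum is $O(\kappa\log(T/\kappa))$, which proves (4). ∎

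**Corollary 1.** Let the users be identical, and suppose that no optimal assignment of an admissible set has a load above $N$. On every schedule that keeps more than $M$ users active, Algorithm 1 has expected regret $O((\kappa+1)\log T)$, even when it is run with $K_0=1$.

*Proof.* With more than $M$ users, an optimal assignment has a load in $[2,N]$. Apply Lemma 1 and the last sentence of Theorem 1. ∎

The hypothesis on loads holds, for example, if $K\le MN$ and the channel throughput $n\mu(m,n)$ is non-decreasing for $n\le N$. In that case, moving excess users to channels with room improves any assignment with a load above $N$.

## V. Lower Bounds

In this section the reward of user $j$ in slot $t$ is $\mathbf 1\{\xi_{j,t}\le\mu_j(a_t)\}$, where the $\xi_{j,t}$ are independent and uniform on $[0,1]$. We allow a larger class of policies. A user's choice may depend on all the means, on $T$ and $\kappa$, on its identity, on the slot number, on a random seed shared by all users, and on its own past activity and rewards. Let $R^*(\kappa,T)$ be the infimum over such policies of the worst expected regret over schedules with at most $\kappa$ changes.

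We use the following construction for $1\le\kappa\le T/4$. Fix an admissible $V$, and divide time into $r=\lceil\kappa/2\rceil$ periods. Each period has one slot with $V$ active, followed by
$$H=\lfloor T/r\rfloor-1\ge T/(2\kappa)$$
further slots. In an *outage* $(S,W)$, only $S\subseteq V$ is active from the start of the window $W$ to the end of the period. The case $S=V$ is allowed. Slots after the last period keep its final active set. With one outage per period, there are at most $2r-1\le\kappa$ changes.

Outages are drawn independently in different periods. It therefore suffices to bound the expected regret of one period when the earlier outages are fixed. In that period, $a_t$ denotes the assignment in the *reference run*, in which all of $V$ stays active. We write $R(S,W)$ for the regret of the period under the outage $(S,W)$. All runs use the same seed and the same $\xi_{j,t}$.

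**Theorem 2.** If $d<\infty$ and $1\le\kappa\le T/4$, then
$$R^*(\kappa,T)\ge\frac{\Delta}{(d+1)2^{K+3}}\;\kappa^{1-\alpha}T^\alpha .$$

*Proof.* Choose $V$ of depth $d$. Let $A_0$ be the set of all its assignments, and let $\mathcal S_0=\{V\}$. For $1\le l\le d$, let $\mathcal S_l$ consist of the admissible $S\subsetneq V$ such that $\mu_i(b|_S)=\mu_i(b)$ for all $i\in S$ and $b\in A_l$. For $0\le l\le d$ we have
$$a\in A_l\setminus A_{l+1}\ \Longrightarrow\ a|_S\text{ is suboptimal for some }S\in\mathcal S_l.\tag{5}$$
This is immediate for $l=0$. If optimal assignments have no load above $N$, every set hidden from $A_l$ belongs to $\mathcal S_l$, so (5) follows from (1). For identical users it follows from Lemma 1.

Let $\rho=\lfloor H^\alpha\rfloor$. For $0\le l\le d+1$, divide the first $\rho^{d+1}$ of the $H$ slots into $\rho^l$ equal windows of order $l$. Let $p_l$ be the probability that a uniformly random window of order $l$ contains a slot with $a_t\notin A_l$. Then $p_0=0$ and $p_{d+1}=1$.

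Let $W$ have order $l\le d$, and suppose that $a_t\in A_l$ throughout $W$. Take $S\in\mathcal S_l$. By induction on $t\in W$, the users in $S$ receive the same rewards under the outage $(S,W)$ as in the reference run, and they play $a_t|_S$. By (5) and (A2),
$$\sum_{S\in\mathcal S_l}R(S,W)\ge\Delta\,Y_W,$$
where $Y_W\le\rho$ counts the windows of order $l+1$ inside $W$ that contain a slot with $a_t\notin A_{l+1}$.

For uniformly random $W$ we have $\mathbb E[Y_W]=\rho p_{l+1}$, and the supposition on $W$ fails with probability $p_l$. Hence
$$\sum_{S\in\mathcal S_l}\mathbb E[R(S,W)]\ge\Delta\rho\,(p_{l+1}-p_l).$$
The right-hand sides sum over $l=0,\dots,d$ to $\Delta\rho$.

There are at most $(d+1)2^K$ pairs $(l,S)$ with $S\in\mathcal S_l$. Draw one uniformly, and then draw a uniform window of order $l$. The expected regret of the period is at least $\Delta\rho/((d+1)2^K)$. The theorem follows from $r\ge\kappa/2$ and $\rho\ge H^\alpha/2$. ∎

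Theorems 1 and 2 determine the exponent on every instance. We next show that the logarithm in (4) is needed when $d=\infty$. Some hypothesis is required here, since departures may do no harm at all.

**Theorem 3.** Suppose that the optimal assignment $a$ of some admissible $V$ is unique up to exchanging users with the same mean tables. Suppose also that $a$ has no load above $N$, and that $a|_S$ is suboptimal for some admissible $S\subsetneq V$. Then there are $c,c'>0$, depending only on $K,\delta,\Delta$, such that
$$R^*(\kappa,T)\ge c\,\kappa\log(T/\kappa)\qquad\text{whenever }\kappa\ge1\text{ and }T\ge c'\kappa .$$

*Proof.* Put $\Lambda=\lceil1/\delta\rceil^K$, and let $w$ be the largest integer with $2^K\Lambda^ww^2\le H$. For large $H$, $w$ is at least a constant multiple of $\log H$. Take $\lfloor H/w\rfloor$ disjoint windows of length $w$, and fix one of them, $W$. Let $E$ be the event that $a_t$ is suboptimal for some $t\in W$.

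For an admissible $S\subsetneq V$, extend the play under the outage $(S,W)$ to assignments $v_t^S$ of $V$, for $t\in W$, as follows. Each departed user $j$ continues to run its policy as though it were active, without affecting anyone, and is fed the reward $\mathbf 1\{\xi_{j,t}\le\mu_j(v_t^S)\}$. Let $E_S$ be the event that $v_t^S$ is suboptimal for some $t\in W$.

Given the seed and the history before $W$, the sequences $(a_t)$ and $(v_t^S)$ are the same function of the reward bits fed to the users. Under an optimal assignment, a bit can have different laws in the two runs only if its user has load in $[2,N]$. Its mean in the reference run then lies in $[\delta,1-\delta]$. So each string of bits leading to a first suboptimal assignment is at most $\Lambda^w$ times more likely in the extended run than in the reference run. This gives
$$\mathbb P(E_S)\le\Lambda^w\,\mathbb P(E).$$

Suppose that neither $E$ nor any $E_S$ occurs. All optimal assignments have the same loads. By induction on $t$, the users outside $S$ therefore receive the same bits and choose the same channels in both runs. By uniqueness, $v_t^S|_S$ and $a_t|_S$ differ only by exchanging users with the same tables, so they have the same value. For each $t\in W$, some admissible $S\subsetneq V$ makes $a_t|_S$ suboptimal. Consequently,
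$$\sum_{S\subsetneq V}\mathbb E[R(S,W)]\ge\Delta w\big(1-2^K\Lambda^w\,\mathbb P(E)\big),$$
where the sum is over admissible sets.

Let $p$ be the average of $\mathbb P(E)$ over the windows. The reference run, which is the case $S=V$, has expected regret at least $\Delta p\lfloor H/w\rfloor\ge\Delta w2^K\Lambda^wp$. Adding the two bounds shows that a uniformly random admissible $S\subseteq V$ and a uniformly random window cost at least $\Delta w/2^K$ in expectation. Summing over the $r$ periods completes the proof. ∎

Our policy keeps the users moving even when nothing changes. The next result shows that this is necessary.

**Theorem 4.** Let $V$ be admissible. Suppose that for each optimal $a$ there is an admissible $S\subsetneq V$ such that $a|_S$ is suboptimal and $S$ shares no channel with $V\setminus S$ under $a$. For a given policy, let $X$ be the expected number of slots in which some user switches channel, when $V$ is active for all $T$ slots. Then some schedule with at most one change has
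$$\mathbb E[R(T)]\ge\frac{\Delta}{2^{K+1}}\Big\lfloor\frac{T}{2X+1}\Big\rfloor .$$

*Proof.* Treat the whole horizon as one period. Take $\lfloor2X\rfloor+1$ disjoint windows of length $w=\lfloor T/(2X+1)\rfloor$, and choose $W$ uniformly among them. With probability at least $1/2$, the reference run plays a single assignment $a$ throughout $W$.

If $a$ is suboptimal, take $S=V$. Otherwise take $S$ as in the hypothesis. In both cases, the users in $S$ receive unchanged rewards during $W$ under the outage $(S,W)$. They keep playing $a|_S$, so $R(S,W)\ge\Delta w$. Averaging over the at most $2^K$ admissible sets $S\subseteq V$ proves the claim. ∎

On such instances, logarithmic regret requires $\Omega(T/\log T)$ channel switches.

## VI. Examples

*Identical users.* Let $M=N=2$, with means $(0.9,0.6)$ at loads $1,2$ on channel 1, and $(0.5,0.3)$ on channel 2. The optimal loads are $(1,1)$ for two users and $(2,1)$ for three.

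- If the population varies between one and two users, then $d=1$ and $R^*=\tilde\Theta(\sqrt{\kappa T})$.
- If it varies between two and three users, then $d=\infty$. Removing the user on channel 2 leaves the suboptimal loads $(2,0)$, so Theorems 3 and 4 apply. Thus $R^*=\Theta(\kappa\log(T/\kappa))$, and logarithmic regret requires rotation.

The more crowded system is therefore much cheaper to track. In the usual collision model, with $N=1$, $K_0<K\le M$ and distinct channel means, Lemma 1 always gives $d=1$.

*Non-identical users.* Here all the intermediate exponents appear.

**Theorem 5.** For every integer $d\ge2$, some instance satisfying (A1)–(A3) has depth $d$.

*Proof.* Take $N=2$ and the $2d$ channels $g,h_1,\dots,h_d,c_1,\dots,c_{d-1}$. The pool $V$ consists of the users $x_1,\dots,x_d$, $y_1,\dots,y_{d-1}$ and $z_1,\dots,z_{d-1}$. Let $K=3d-2$ and $K_0=K-1$. Define base rewards as follows, with all unlisted values equal to zero.

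| Channel | Users | Load | Base reward |
|---|---|---|---|
| $g$ | any $x_i$ | 1 | $1/2$ |
| $h_i$ | $x_i$, and $y_i$ if $i<d$ | 1 | $1/4$ |
| $c_i$ | $x_{i+1},\,y_i,\,z_i$ | 1 or 2 | $1/2$ |

For $n\le2$, let $\mu_j(m,n)$ be the base reward plus $(3-n)/(16K)$. Then (A1) holds, and (A2) holds for some $\Delta>0$ by finiteness. The added terms total at most $1/8$, and base totals are multiples of $1/4$. So every optimal assignment maximizes the base total.

Subtract $1/4$ from the base reward of every $x$-user and $y$-user, which does not affect the maximizers. The channels $g$, $h_i$ and $c_i$ then contribute at most $1/4$, $0$ and $3/4$ respectively. Call an assignment *tight* if it attains all these bounds. This means that $g$ holds one $x$-user, each $c_i$ holds $z_i$ and one of $y_i,x_{i+1}$, and every other user is alone on its own $h$-channel.

Let $b^i$ put $x_i$ on $g$, the other $x$-users on their $h$-channels, and each pair $y_k,z_k$ on $c_k$. This is tight for $V$, and its restriction is tight for $V\setminus\{x_k\}$ when $k\ne i$. All tight assignments of a given set have the same total of added terms. So, for $V$ and for each $V\setminus\{x_k\}$, the optimal assignments are exactly the tight ones.

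For $V\setminus\{y_i\}$ and $V\setminus\{z_i\}$, the channel bounds are attained by restricting $b^1$ and moving $x_{i+1}$ to $c_i$. In the second case the bound for $c_i$ is $1/2$. An assignment attaining the bounds has no load above $2$, so (A3) holds.

We claim that, for $1\le l\le d+1$, the set $A_l$ consists of the tight assignments in which $g$ is held by some $x_i$ with $i\ge l$. This is true for $l=1$. Assume it for some $l\le d$, and let $a\in A_l$.

If $l>1$, then $x_1$ is on $h_1$. This forces $y_1$ onto $c_1$, which keeps $x_2$ off $c_1$. Continuing in this way, $x_i$ is on $h_i$ for all $i<l$, and $x_l$ is on $h_l$ or $g$. So $A_l$ links none of $x_1,\dots,x_l$ to anyone.

Every other user is linked to someone. The assignment $b^d$ links each $y_i$ to $z_i$. For $i>l$, modify $b^{i-1}$ by moving $y_{i-1}$ to $h_{i-1}$ and $x_i$ to $c_{i-1}$. The result lies in $A_l$ and links $x_i$ to $z_{i-1}$.

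The sets hidden from $A_l$ are thus exactly $V\setminus\{x_i\}$ for $i\le l$. Removing $x_i$ from $h_i$ leaves a tight assignment, while removing it from $g$ does not. So (1) discards exactly the assignments with $x_l$ on $g$, which proves the claim.

Hence $d(V)=d$. All other admissible sets have size $K_0$ and infinite depth. ∎

The intermediate exponents require ties. If the optimal assignment of $V$ is unique up to exchanging users with the same tables, then by symmetry $A_2$ is either $A_1$ or empty, and $d(V)\in\{1,\infty\}$.

## VII. Conclusion

We determined the exponent of the regret caused by unannounced arrivals and departures, for every instance satisfying (A1)–(A3). For identical users the regret is either at most logarithmic per change or of order $\sqrt{\kappa T}$ up to a logarithmic factor, and sharing a channel at the optimum makes it logarithmic. For non-identical users the possible exponents are exactly $0$ and $1/2,1/3,1/4,\dots$.

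The order $\kappa\log(T/\kappa)$ is tight under the hypothesis of Theorem 3. For finite depth, a factor $\log^{1-\alpha}(T/\kappa)$ remains between our bounds. We have not optimized the constants or the cost of computing (1). It remains open whether the same rates are achievable without knowledge of $\delta$ and $\Delta$.

## References

[1] M. Bande, A. Magesh, and V. V. Veeravalli, "Dynamic spectrum access using stochastic multi-user bandits," arXiv preprint, Jan. 2021.

[2] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, no. 137, pp. 1–45, 2024.

[3] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits – a musical chairs approach," in *Proc. ICML*, 2016.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[5] H. Tibrewal, S. Patchala, M. K. Hanawal, and S. J. Darak, "Multiplayer multi-armed bandits for optimal assignment in heterogeneous networks," arXiv:1901.03868, 2019.

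[6] J. Fan, C. Zhao, S. Li, and S. Wang, "Decentralized asynchronous multi-player bandits," arXiv:2509.25824, 2025.

[7] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089.

[8] C. Dwork and Y. Moses, "Knowledge and common knowledge in a Byzantine environment: Crash failures," *Inf. Comput.*, vol. 88, no. 2, pp. 156–186, 1990.

[9] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[10] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
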